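# Optimal Signatures for Clustering Reads in DNA Data Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading data back from synthetic DNA begins with grouping noisy copies of random strings. Edit distance is expensive, so systems map each read to a short signature and compare signatures in Hamming distance. Rashtchian et al. showed that $q$-gram signatures tolerate noise rate $p\ll 1/\log m$ on reads of length $m$. They asked whether another signature tolerates constant noise, and whether their random model embeds into $\ell_1$ with constant distortion. We answer both questions. For $k$ clusters and $p\ge(\log k)^{-1/10}$, allowing a vanishing fraction of clusters to fail, the optimal distortion is

$$\Theta\Big(\min\Big\{\frac1p,\ \sqrt{\frac{\Lambda}{p}},\ \log\log k\Big\}\Big),\qquad \Lambda=\log\Big(2+\frac{\log m}{\log(2+m/\log k)}\Big).$$

At constant noise, signatures can separate the clusters by a constant factor exactly when $\log k\le m^{1-\Omega(1)}$. When reads have length $\Theta(\log k)$, the largest tolerable noise rate is $\Theta(1/\log\log m)$. Our signatures have $O(\log k)$ bits and take polynomial time to compute. Our lower bounds hold for signatures of any length and any computational cost.

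## 1 Introduction

A DNA storage system writes a file as many short strings, randomized so that they look independent and uniform. Sequencing returns a few noisy *reads* of each string, in no particular order. The decoder must first decide which reads belong together. The noise includes insertions and deletions, so the relevant metric is edit distance, which is costly to evaluate on billions of reads.

Rashtchian et al. [20] formalized this task and gave a distributed algorithm for it. One of its main tools is a binary *signature*, which records the substrings of length $q$ in a read. Filtering pairs by signature distance sped up their algorithm twentyfold. Later work trains neural networks to produce signatures [9].

These $q$-gram signatures have a built-in limit. A $q$-gram identifies its position in a read of length $m$ only when $q=\Omega(\log m)$, and it is likely to survive noise of rate $p$ only when $q=O(1/p)$. Accordingly, the guarantee in [20] requires $p\ll1/\log m$ and gives distortion $O(\log m)$. Appendix B of that paper leaves two questions. (1) Is there an efficient binary signature for $p=\Omega(1)$? (2) Do strings from the random model embed into $\ell_1$ with distortion $O(1)$?

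Worst-case lower bounds do not settle these questions, because they use edits that independent noise rarely produces. Comparing *average* distances within and between clusters cannot settle them either. By that measure, the first letter of a read is already an optimal signature. The difficulty comes from the *closest* of the many unrelated reads, so the answer must depend on the number $k$ of clusters.

**Our Contributions** We determine how well any signature can separate the clusters, up to a constant factor.

**Noise tolerance:** For reads of length $\Theta(\log k)$, we construct a signature that tolerates noise of order $1/\log\log m$. It replaces the $q$-gram by a short sequence of increasingly blurred views of the preceding text.

**Optimality:** In the same regime, if $p\log\log m\to\infty$, then every signature with a constant gap fails on almost all clusters. This also holds for squared Euclidean distance, and hence for learned embeddings trained on independent data.

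**Constant noise:** Question (1) has a positive answer precisely when $\log k\le m^{1-\Omega(1)}$. In that case every noise rate in the model can be tolerated.

**Distortion:** Question (2) has a negative answer. For fixed $p$, distortion $O(1/p)$ is trivial, so the question concerns a bound uniform in $p$. Over our range of noise rates, the best uniform bound is $\Theta(\log\log k)$, however long the reads are.

### 1.1 Outline

Section 2 defines the model. Section 3 describes the signatures. Section 4 states the theorems and explains the lower bound. Sections 5 and 6 discuss earlier work and what remains open. The appendices contain all proofs.

## 2 Data Model and Problem Statement

Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$, which we identify with $\{\pm1\}^2$. We write $d_E$ for edit distance. Logarithms are natural unless a base is shown.

**Definition 2.1** (Data model [20]). A *$p$-noisy copy* of a string treats its letters independently. A letter is left alone with probability $1-p$. With probability $p/3$ each, it is deleted, replaced by a uniform letter, or kept and followed by a new uniform letter. A *cluster* consists of $s$ independent $p$-noisy copies of a uniform *center* in $\Sigma^m$. A dataset consists of $k$ independent clusters.

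Two reads are *siblings* if they lie in the same cluster, and *foreign* otherwise. A *signature* is a map $\sigma:\Sigma^*\to\ell_1$. It may be random and may depend on $m,k,p,s$, but it is independent of the dataset. A map into $\{0,1\}^N$ with Hamming distance is a special case.

**Definition 2.2** (Ratio and loss). Fix thresholds $r_1\ge0$ and $r_2>0$. A cluster is *isolated* if, under $\sigma$, its reads are within distance $r_1$ of each other and farther than $r_2$ from every foreign read. The *ratio* is $r_1/r_2$. The *loss* is the expected fraction of clusters that are not isolated.

When the ratio is at most one, joining reads at signature distance at most $r_1$ recovers every isolated cluster exactly. Thus the loss plays the role of the error tolerance in [20].

**Definition 2.3** (Distortion). A signature has *distortion $\Gamma$ with loss $\varepsilon$* if, for an expected fraction at least $1-\varepsilon$ of the clusters,

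$$d_E(x,y)\le\|\sigma(x)-\sigma(y)\|_1\le\Gamma\, d_E(x,y)$$

holds for all $x$ in the cluster and all $y$ in the dataset.

**Problem Statement** Fix $s\ge2$ and $\gamma\in(0,1)$. Throughout, $k$ is sufficiently large and

$$k\le4^{(1-\gamma)m},\qquad(\log k)^{-1/10}\le p\le1.$$

Implicit constants may depend on $s$ and $\gamma$, and $o(1)$ refers to $k\to\infty$. The goal is to find the least ratio and the least distortion attainable with small loss.

## 3 Signatures for DNA Storage Datasets

### 3.1 Addresses

A signature must line up the letters of two siblings while seeing only one of them. We do this by giving each letter an address computed from the text before it.

An *addressing* with horizon $M$ assigns to each position $i$ of each string $x$ a vector $U_i(x)$, determined by $x_1\cdots x_{i-1}$. This vector is either zero or a unit vector, and in the second case $i$ is *active*. Positions beyond $M$ are inactive. For strings $x,y$, put

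$$w(i,i')=\langle U_i(x),U_{i'}(y)\rangle^2.$$

The addressing has *load* $K$ if, for all $x$ and $y$, every row and column of $w$ sums to at most $K$.

Let $\psi$ send the four letters to unit vectors in $\mathbb R^3$ with pairwise inner products $-1/3$. These vectors sum to zero. Define

$$F(x)=\frac1{\sqrt M}\sum_i\psi(x_i)\otimes U_i(x)\otimes U_i(x).\tag{1}$$

Then $M\langle F(x),F(y)\rangle=\sum_{i,i'}w(i,i')\langle\psi(x_i),\psi(y_{i'})\rangle$. In other words, the inner product compares the two strings along a fractional matching. We want small load, and we want two copies of a letter to receive similar addresses.

### 3.2 Views at Many Scales

Over a stretch of $L$ letters, independent insertions and deletions shift positions by only $O(\sqrt L)$. Sums over blocks of length $b$ therefore stay aligned for many consecutive blocks. A list of such sums changes slowly with the position, yet it distinguishes positions whose distance lies between $b$ and $b^{1.1}$. Each list costs only $O(p)$ in similarity between siblings, and $O(\log\log m)$ lists cover all distances.

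Call the reads *long* if $m/\log k\ge\log^{80}m$, and *short* otherwise. Set

$$b_0=\big\lceil\max\{\log^{20}m,\ (m/\log k)^{1/4}\}\big\rceil,\qquad b_{j+1}=\lceil b_j^{1.05}\rceil.$$

Let $J$ be the last index with $b_J\le m^{0.6}$. For $j\le J$, put $B_j=\lceil b_j^{1.1}\rceil$, $N_j=\lceil b_j^{1/2}\rceil$ and $\theta_j=b_j^{-1/5}$. Let $q=0$ for long reads and $q=\lceil\log_2B_0\rceil$ for short reads. A position $i$ has the following *views*, all unit vectors.

- $V_0(i)$ is the basis vector of $\mathbb R^{4^q}$ indexed by the $q$ letters before $i$.
- For $1\le j\le J$, cut the $N_jb_j$ letters before $i$ into $N_j$ blocks of length $b_j$, and sum the first bits of the letters in each block. Then $V_j(i)$ is this vector of sums, normalized. If all sums vanish, use a fixed unit vector.
- $V_{J+1}(i)$ is the normalized indicator vector of $\{i,\dots,i+b_{J+1}-1\}$.

### 3.3 Algorithm Description

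**Algorithm 1** Multiscale signature of a read $x$

1. Declare $i$ active if $4m^{0.9}<i\le m$ and both of the following hold.
   - (a) For $1\le j\le J$ and $b_j\le i-i'\le B_j$, we have $|\langle V_j(i),V_j(i')\rangle|\le\theta_j$.
   - (b) If the reads are short, then $V_0(i)\ne V_0(i')$ whenever $0<i-i'\le B_0$.
2. For active $i$, set $U_i(x)=V_0(i)\otimes\cdots\otimes V_{J+1}(i)$. Compute $F(x)$ from (1) with $M=m$.
3. Append the coordinate $\sqrt{\max\{0,1-\|F(x)\|^2\}}$ to obtain $\widetilde F(x)$.
4. Output the signs of the inner products of $\widetilde F(x)$ with $\Theta(\log k)$ independent Gaussian vectors, shared by all reads.

The numbers $\log b_j$ grow geometrically, so $F(x)$ has dimension $m^{O(1)}$. The algorithm therefore uses $m^{O(1)}$ arithmetic operations. At very low noise we instead use the $q$-grams of a prefix of length $O(\log k)$ (Appendix A.2).

## 4 Theoretical Analysis

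### 4.1 The Optimal Ratio and Distortion

Define

$$\Lambda=\log\Big(2+\frac{\log m}{\log(2+m/\log k)}\Big),\qquad\rho=\min\big\{1,\ \sqrt{p\Lambda},\ p\log\log k\big\}.$$

The quantity $\Lambda$ counts the scales that a signature must use. It is bounded when $\log k\le m^{1-\Omega(1)}$, and it is $\Theta(\log\log m)$ for short reads. The parameters of Algorithm 1 satisfy $J+q=O(\Lambda)$.

**Theorem 4.1.**

*(a) There is a binary signature with $O(\log k)$ bits, computable in time $m^{O(1)}$, with ratio $O(\rho)$ and loss $O(\log^{-2}k)$.*

*(b) Every signature with ratio $r$ and loss $\varepsilon$ satisfies $r+\varepsilon=\Omega(\rho)$.*

Since $\rho=\Omega(p)$ is much larger than $1/\log k$, the two bounds match.

**Corollary 4.2.** *The least distortion attainable with loss $1/\log k$ is $\Theta(\rho/p)$.*

### 4.2 Constant Noise

When $\rho$ is of order one, the question is whether the ratio can be kept away from one.

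**Theorem 4.3.**

*(a) For every $\delta>0$ there is $\zeta>0$ such that the following holds for large $k$. If $\log k\le m^{1-\delta}$, then Algorithm 1 with $O_\delta(\log k)$ bits has ratio at most $1-\zeta$ and loss $O(\log^{-2}k)$. If $\log k\le m^{1/50}$, it isolates all clusters with probability $1-O(1/k)$.*

*(b) Let $0<\zeta<1$. Every signature with ratio at most $1-\zeta$ isolates an expected fraction $O((p\Lambda)^{-\zeta/2})$ of the clusters. The same holds for maps into Hilbert space with squared Euclidean distance.*

For fixed $p$, a constant gap is therefore possible exactly when $\Lambda$ stays bounded. For $m=\Theta(\log k)$, Theorems 4.1(a) and 4.3(b) locate the noise threshold for ratio $1/2$ at $\Theta(1/\log\log m)$.

### 4.3 Overview of the Lower Bound

A signature that separates a read from $k$ others cannot be predicted from a summary of $\frac12\log_2k$ bits. We show that the noise-stable part of a function, up to Fourier degree $c\Lambda$ for small $c$, *can* be predicted from such a summary.

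A monomial of degree $d$ has only $O(d)$ gaps between its positions. At all but $O(d)$ of our $\Omega(\Lambda)$ scales, it splits into tight groups that lie far apart. Insertions and deletions blur the locations of these groups, so only their totals over long blocks matter. Those totals form the summary.

A good signature must thus have degree $\Omega(\Lambda)$, and noise destroys such functions when $p\Lambda$ is large. For small $p$, a random restriction argument turns the degree bound into the sharp estimate $\rho$.

## 5 Related Work

The closest work is [20], which gives the model, the analysis of Ukkonen's $q$-gram distance [22] in it, and both questions. We know of no earlier superconstant lower bound for this model. Ganesh and Sy [8] compute edit distance quickly under similar noise, given both strings.

For arbitrary strings, Ostrovsky and Rabani [19] embed edit distance into $\ell_1$ with distortion $\exp(O(\sqrt{\log m\log\log m}))$. Khot and Naor [12] and Krauthgamer and Rabani [14] proved Fourier-analytic lower bounds, and a recent preprint [18] matches the upper bound up to the constant in the exponent. Non-repetitive strings admit better embeddings [5], with nearly matching lower bounds for permutations [1]. The randomized embedding of [3] is effective when there are few edits. McCauley [16] gives a locality-sensitive hash for edit distance. Hashing can exploit very small collision probabilities, so our lower bounds do not rule out fast clustering by such methods.

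Several ingredients come from elsewhere. Block sums are an established defense against insertions and deletions in phylogenetics [6] and trace reconstruction [10]. We round to bits with random hyperplanes [4] and random parities [15]. The idea that shift invariance forces small influences is from [12, 14]. Appendix C follows the restriction approach to Bourgain's theorem [2, 13], combined with hypercontractivity as in [11]. A recent preprint [23] also decomposes a deletion operator by Fourier degree, for a different channel and purpose. The multiscale addressing and the degree bound of Appendix B are, to our knowledge, new.

## 6 Conclusion

We determined the best separation and distortion that signatures can achieve on the random clusters of DNA storage. The results are asymptotic. The constants and the polynomial running time of Algorithm 1 are large, and we make no claim about present read lengths. It would be useful to find a near-linear-time version, and to learn whether sketches with an arbitrary comparison rule can outperform metric signatures.

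## A The Signatures Separate Clusters

A letter of the center *survives* if it is kept, with or without an insertion after it. It survives in two given reads with probability $\kappa=(1-2p/3)^2\ge1/9$.

Condition on which operation is applied to each letter. A single read is then uniform among strings of its length. Two siblings are uniform subject to agreeing on a noncrossing matching, which pairs the two copies of each letter that survives in both.

### A.1 Inner Products of Addressed Strings

**Lemma A.1.** *Consider an addressing with horizon $M$ and load $K$.*

*(i) Let $x,y$ have fixed lengths and be uniform subject to agreeing on a noncrossing matching $\mathcal M$. Then*

$$\Pr\Big[\Big|\langle F(x),F(y)\rangle-\frac1M\sum_{(i,i')\in\mathcal M}w(i,i')\Big|\ge t\Big]\le2e^{-t^2M/(16K^2)}.$$

*(ii) There is $\alpha=\alpha(\gamma)>0$ such that, for any fixed $x$ and uniform $y$ of any fixed length,*

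$$\Pr[\langle F(x),F(y)\rangle\ge K(1-\alpha)]\le4^{-(1-\gamma/2)M}.$$

*Proof.* (i) Arrange the positions into columns, each a matched pair or a single unmatched position, in an order consistent with both strings. The columns carry independent uniform letters.

A matched pair contributes exactly $w(i,i')$ to $M\langle F(x),F(y)\rangle$. Charge every other pair $(i,i')$ to the later of its two columns. The total charge to a column with letter $a$ is $\langle\psi(a),v\rangle$, where $\|v\|\le2K$. The vector $v$ is determined by earlier columns, because addresses depend only on preceding letters. The charges are therefore martingale differences. Only the at most $2M$ columns containing a position up to $M$ can be charged, and Azuma's inequality gives the bound.

(ii) We have $M\langle F(x),F(y)\rangle/K=\sum_{i'\le M}\langle\psi(y_{i'}),v_{i'}\rangle$. Here $v_{i'}$ is determined by the letters before $i'$, and it lies in the convex hull of $\psi(\Sigma)$, which contains zero. By convexity, the conditional moment generating function of each term is at most $(e^t+3e^{-t/3})/4$. So for $t>0$ the probability is at most $[e^{\alpha t}(1+3e^{-4t/3})/4]^M$. Take $t$ large and then $\alpha$ small. ∎

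### A.2 A Prefix Signature for Low Noise

**Lemma A.2.** *There is a polynomial-time signature with $O(\log k)$ bits, ratio $O(\min\{1,p\log\log k\})$, and loss $O(\log^{-2}k)$.*

*Proof.* In this proof, let $M=\lceil(\log_4k)/(1-\gamma)\rceil\le m$ and $q=\lceil2\log_2M\rceil$. Declare a position $i\in(q,M]$ active if the $q$-gram before it precedes no earlier position. Its address is the basis vector of that $q$-gram. The load is one and $\|F(x)\|\le1$.

Let $Q(x)$ be the set of $(q+1)$-grams ending at active positions. Comparing the coordinates of each $q$-gram separately gives

$$M\|F(x)-F(y)\|^2=\Theta(|Q(x)\triangle Q(y)|).$$

Fix a cluster. With probability $1-O(M^{-2})$, each of its reads $x$ has length at least $M-M^{0.6}$ and repeats no $q$-gram in its first $M$ letters. Then $\|F(x)\|^2=1-o(1)$. By Lemma A.1(ii), except with probability $s^24^{-\gamma M/2}$, every foreign $y$ satisfies

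$$\|F(x)-F(y)\|\ge\langle F(x),F(x)-F(y)\rangle\ge\alpha/2.$$

Hence $|Q(x)\triangle Q(y)|=\Omega(M)$.

Except with probability $e^{-\Omega(pM)}$, each read of the cluster has at most $2pM$ edits among the first $M$ letters of the center. The length-$M$ prefixes of siblings are then at edit distance $O(pM)$. One edit changes the set of $(q+1)$-grams by at most $2(q+1)$ elements. So siblings have $|Q(x)\triangle Q(y)|=O(pqM)$.

Each bit of the signature is the parity of the intersection of $Q(x)$ with an independent random set of density $1/M$. It differs on $x$ and $y$ with probability $\Theta(|Q(x)\triangle Q(y)|/M)$. Take $C\log k$ bits, with $C$ large. By Chernoff bounds, a foreign pair has distance $\Omega(\log k)$ except with probability $k^{-3}$. A sibling pair has distance $O(\min\{1,pq\}\log k)$ except with probability $e^{-\Omega(p\log k)}$. A union bound finishes the proof. ∎

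### A.3 The Multiscale Addressing

We return to the parameters of Section 3.2.

**Lemma A.3.** *The load is $1+o(1)$ for short reads and $O(B_0)$ for long reads.*

*Proof.* Fix $x$ and a product $v_0\otimes\cdots\otimes v_{J+1}$ of unit vectors. Put $w_j(i)=\langle V_j(i),v_j\rangle^2$, and set $B_{J+1}=m$ and $\theta_{J+1}=0$. Let $K_j$ be the maximum, over intervals $I$ of $B_j$ integers, of

$$\sum_{i\in I\text{ active}}w_0(i)\cdots w_j(i).$$

It suffices to bound $K_{J+1}$. We always have $K_0\le B_0$, and condition (b) gives $K_0\le1$ for short reads.

Let $j\ge1$. Cover $I$ by a randomly shifted periodic pattern in which runs of $B_{j-1}$ positions alternate with gaps of $b_j$ positions. In each run containing an active position of $I$, select one that maximizes $w_j$. The selected positions are more than $b_j$ apart, so there are at most $1+B_j/b_j$ of them.

Their views $V_j$ have pairwise inner products at most $\theta_j$ in absolute value. Thus their Gram matrix has norm at most $1+\theta_jB_j/b_j$, and this bounds the sum of their values $w_j$. The runs therefore contribute at most $(1+\theta_jB_j/b_j)K_{j-1}$. Averaging over the shift gives

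$$K_j\le(1+b_j/B_{j-1})(1+\theta_jB_j/b_j)K_{j-1}\le\big(1+O(b_{j-1}^{-0.05})\big)K_{j-1}.$$

Since $b_j\ge2b_{j-1}$ and $b_0\to\infty$, the product of these factors is $1+o(1)$. ∎

The Hanson–Wright inequality [21] states that, for a vector $\xi$ of independent uniform signs and any square matrix $Q$,

$$\Pr[|\xi^{\mathsf T}Q\xi-\operatorname{tr}Q|>t]\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$

**Lemma A.4.** *Form two vectors from a family of independent uniform signs, each by summing over $N$ disjoint blocks of size $b$. Suppose exactly $\omega Nb$ signs lie in blocks with the same index in both. For $0<\theta\le1$, the normalized vectors have inner product within $\theta$ of $\omega$, except with probability $O(e^{-\Omega(N\theta^2)})$.*

*Proof.* After division by $\sqrt{Nb}$, the vectors are $Q_1\xi/\sqrt N$ and $Q_2\xi/\sqrt N$, where each $Q_i$ has $N$ orthonormal rows. The matrix $Q_1^{\mathsf T}Q_2/N$ has trace $\omega$, norm at most $1/N$, and squared Frobenius norm at most $1/N$. Apply Hanson–Wright with $t=\theta/4$ to the inner product and to both squared norms. ∎

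**Lemma A.5.** *Except with probability $m^{O(1)}e^{-\Omega(b_0^{0.1})}$, siblings $x,y$ satisfy*

$$\|F(x)\|^2=1\pm O(\log^{-4}m),\qquad\langle F(x),F(y)\rangle\ge\kappa^{2J+1}-2pq-O(\log^{-4}m).$$

*Proof.* Every event asserted below fails with at most the stated probability.

*The edits.* By Hoeffding's inequality, the following holds for all $1\le j\le J$ and all intervals of $r\le N_jb_j$ center positions. The image of the interval in each read has length $r\pm\theta_jb_j$, and at least $\kappa r-\theta_jb_j$ of its letters survive in both reads. The same holds for intervals of any length, with error $m^{0.55}$. Also, at most $2pm+m^{0.55}$ center positions are edited in some read.

*Active positions.* Two level-$j$ views of one read, at distance at least $b_j$, have $\omega=0$. By Lemma A.4, condition (a) always holds. For short reads, a position violates (b) with probability at most $B_04^{-q}\le1/B_0$. One letter affects at most $B_0+q$ of these events, so McDiarmid's inequality bounds the number of violations by $2m/B_0$.

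Each read thus has $O(m\log^{-4}m)$ inactive positions. The load is $O(m^{0.275})$. Lemma A.1(i), with the identity matching and $t=m^{-0.1}$, now gives the norm estimate.

*Matched addresses.* Let active positions $i,i'$ be the copies of center position $t$, and fix $1\le j\le J$. Suppose the letter at $t-r$ survives in both reads, where $r\le N_jb_j$. Its copies lie $r\pm\theta_jb_j$ places before $i$ and $i'$. They fall in blocks with the same index unless $r$ is within $\theta_jb_j+1$ of a multiple of $b_j$.

Hence $\omega\ge\kappa-O(\theta_j)$, and by Lemma A.4 the two level-$j$ views have inner product at least $\kappa-O(\theta_j)$. The views $V_{J+1}$ have inner product at least $1-2m^{-0.05}$, since $|i-i'|\le2m^{0.55}$. The views $V_0$ agree unless one of the $q$ center positions before $t$ is edited.

We have $\sum_j\theta_j=O(\log^{-4}m)$. So at least $(\kappa-2pq-O(\log^{-4}m))m$ matched pairs have weight at least $\kappa^{2J}-O(\log^{-4}m)$. Apply Lemma A.1(i) with deviation $m^{-0.1}$ once more. ∎

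### A.4 Proofs of Theorems 4.1(a) and 4.3(a)

Fix a cluster. The failure probability in Lemma A.5 is $O(m^{-2})=O(\log^{-2}k)$, because $b_0^{0.1}\ge\log^2m$. We next bound $\langle F(x),F(y)\rangle$ for all $x$ in the cluster and all foreign $y$.

- For short reads it is at most $1-\alpha/2$, except with probability $s^24^{-\gamma m/2}$, by Lemmas A.1(ii) and A.3.
- For long reads, $m/K^2=\Omega((m/\log k)^{0.45}\log k)$. Lemma A.1(i) with the empty matching bounds it by $1/\log m$, except with probability $O(k^{-2})$.

Every $\widetilde F(y)$ has norm at least one, and the appended coordinate of $\widetilde F(x)$ is $o(1)$. The cosine of the angle between $\widetilde F(x)$ and $\widetilde F(y)$ therefore obeys the same bounds, up to $o(1)$. For siblings, the cosine is at least $\kappa^{2J+1}-2pq-O(\log^{-4}m)$. Each output bit differs with probability equal to the angle divided by $\pi$.

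For Theorem 4.1(a), suppose first that $p\ge\log^{-2}m$. Sibling angles are $O(\sqrt{p\Lambda})$ and foreign angles are $\Omega(1)$. The Chernoff bounds from Lemma A.2 give ratio $O(\sqrt{p\Lambda})$, and we use the better of the two signatures. If $p<\log^{-2}m$, then $p\log\log k=O(\sqrt p)$ and Lemma A.2 suffices.

For Theorem 4.3(a), the reads are long, $q=0$, and $J=O_\delta(1)$. Sibling cosines are at least $9^{-2J-1}-o(1)$, and foreign cosines are at most $o(1)$. With $O_\delta(\log k)$ bits, Hoeffding's inequality preserves a constant gap, with failure probability $k^{-3}$ per pair. If $\log k\le m^{1/50}$, then $b_0^{0.1}\ge m^{0.024}$. The loss is then $O(k^{-2})$, and we take a union bound over clusters. ∎

## B Separating Clusters Requires High Degree

### B.1 Fourier Analysis of the Channel

Let $\nu$ be the law of a read and $\mu$ the law of its length. Functions of reads take values in a Hilbert space, and their norms and inner products are those of $L^2(\nu)$. In this appendix and the next, $F$ denotes an arbitrary such function.

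An *index* $S$ consists of a length $\ell$ and a subset of the $2\ell$ bits of a string of that length. The character $\chi_S$ is the product of these bits on $\Sigma^\ell$, and zero on other lengths. We view $S$ as a set of positions, each labeled by one of the three nonempty subsets of its two bits. Its *degree* $|S|$ is the number of positions. Writing $\mu_S=\mu(\ell)$, we have

$$F=\sum_S\hat F(S)\chi_S,\qquad\|F\|^2=\sum_S\mu_S\|\hat F(S)\|^2.$$

For a center $z$ with reads $x,y$, define $TF(z)=\mathbb E[F(x)\mid z]$ and $AF(x)=\mathbb E[F(y)\mid x]$. Then $A=T^*T$, so $0\preceq A\preceq I$.

For an index $R$ of length $m$, let $W(R,S)$ be the probability that all positions of $R$ survive and that their labeled copies, together with the length of the read, form $S$. This vanishes unless $|R|=|S|$, and

$$\sum_SW(R,S)=(1-2p/3)^{|R|},\qquad\sum_RW(R,S)\le\mu_S.$$

The second bound holds because the events for different $R$ are disjoint. Conditioning on the operations gives

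$$\widehat{TF}(R)=\sum_SW(R,S)\hat F(S),\qquad\mu_S\widehat{AF}(S)=\sum_RW(R,S)\widehat{TF}(R).\tag{2}$$

Thus $A$ preserves degree, and Cauchy–Schwarz gives

$$\langle F,AF\rangle=\|TF\|^2\le\sum_S(1-2p/3)^{|S|}\mu_S\|\hat F(S)\|^2.\tag{3}$$

If $S$ has positions $i_1<\dots<i_d$, its *gaps* are $i_{t+1}-i_t$ for $0\le t\le d$, where $i_0=0$ and $i_{d+1}=\ell+1$. For $t<t'$, let $S^{t,t'}$ be obtained by adding one to gap $t$ and subtracting one from gap $t'$.

The image of $r$ letters has a log-concave length distribution. By Fourier inversion, its largest atom is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}\big|1-\tfrac{2p}3(1-\cos\vartheta)\big|^r\,d\vartheta=O((pr)^{-1/2}).$$

By unimodality, shifting this distribution by one changes it by $O((pr)^{-1/2})$ in $\ell_1$.

Given that $R$ survives, the gaps of its image are independent, and each is at most twice the original gap. So if gaps $t,t'$ of $R$ are at least $\beta\ge2$, then

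$$\sum_S|W(R,S)-W(R,S^{t,t'})|=O((p\beta)^{-1/2}),\tag{4}$$

where $W$ is zero on invalid indices.

Put $u=\lceil(\log k)^{3/4}\rceil$. The *depth* of position $i$ in a string of length $\ell$ is $\min\{i,\ell+1-i\}$. A position is *inner* if its depth exceeds $u$.

**Lemma B.1.** *Let $\|F\|\le1$ and $G=AF$.*

*(i) For $t<t'$ and $\beta\ge5$, summing over the indices whose gaps $t$ and $t'$ are at least $\beta$,*

$$\sum_S\mu_S\|\hat G(S)-\hat G(S^{t,t'})\|^2=O((p\beta)^{-1/2}).$$

*(ii) Let $\mathrm{Inf}_{\ell,i}$ be the sum of $\|\hat G(S)\|^2$ over indices of length $\ell$ and degree at most $D$ that contain position $i$. Then*

$$\sum_\ell\mu(\ell)\max_{i\text{ inner}}\mathrm{Inf}_{\ell,i}=O(D(pu)^{-1/2}).$$

*Proof.* Let $H=TF$, so that $\sum_R\|\hat H(R)\|^2\le1$.

(i) By (2) and Cauchy–Schwarz, the term for $S$ is at most $2\sum_R|W(R,S)-W(R,S^{t,t'})|\,\|\hat H(R)\|^2$. Only indices $R$ with gaps $t,t'$ at least $(\beta-1)/2$ contribute. Sum over $S$ and use (4).

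(ii) Similarly, $\mu_S\|\hat G(S)\|^2\le\sum_RW(R,S)\|\hat H(R)\|^2$. Let $\pi_t(i,\ell)$ be the probability that center position $t$ survives at position $i$ and that the read has length $\ell$. The quantity to be bounded is at most

$$\sum_{|R|\le D}\|\hat H(R)\|^2\sum_{t\in R}\sum_\ell\max_{i\text{ inner}}\pi_t(i,\ell).$$

Only positions $t$ of depth at least $u/2$ contribute. For these, the innermost sum is at most $\sum_{\ell,i}|\pi_t(i,\ell)-\pi_t(i+1,\ell)|$. This is $O((pu)^{-1/2})$ by (4), applied to a single position. ∎

### B.2 Low-Degree Correlation Comes from a Short Summary

Define

$$\eta(F)=\sup_Z\ \mathbb E\,\|\mathbb E[F(y)\mid Z]\|^2,$$

where $y\sim\nu$, and $Z$ is jointly distributed with $y$ and takes at most $\sqrt k$ values. Let $\mathcal L_{d,D}$ be the set of indices with degree at most $D$ and at most $d$ inner positions. Let $P_{d,D}$ be the orthogonal projection onto their span.

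**Proposition B.2.** *Let $\|F\|\le1$.*

*(i) For every $D$, we have $\langle F,P_{0,D}AF\rangle\le\sqrt{\eta(F)}$.*

*(ii) If $p\ge\log^{-2}m$, $d\ge1$ and $D\le\log m$, then $\langle F,P_{d,D}AF\rangle\le\eta(F)+O(d/\Lambda)$.*

*Proof.* Let $x,y$ be siblings and $G=AF$.

(i) The range of $P_{0,D}$ consists of functions of the length of $x$ and its non-inner letters. The length is independent of $y$. Given the length, these letters take at most $4^{2u}\le\sqrt k$ values. Hence $\|P_{0,D}G\|^2\le\eta(F)$.

(ii) We may assume that $\Lambda$ exceeds a large constant. Then $\log k\ge m^{0.99}$ and $u\ge m^{0.74}$. Set

$$a_1=\big\lceil\max\{\log^{10}m,\ (m/\log k)^4\}\big\rceil,\qquad a_{j+1}=a_j^2,$$

and let $L$ be the last index with $a_L\le m^{1/10}$. Then $L\ge\log_2\frac{\log m}{10\log a_1}=\Omega(\Lambda)$ and $L=O(\log\log m)$. Fix $j\le L$, and write $a=a_j$ and $\beta=a^6\le u$.

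**Shapes and cells.** The *margin* is the set of positions of depth at most $ju$. The *blocks* are the intervals $(ta,(t+1)a]$ for integers $t$. A *shape* is a nonempty labeled set of integers with minimum zero whose consecutive differences $\Delta$ satisfy $\prod(\Delta+1)\le a^{1/6}$. Its diameter is less than $a$. Since $3\sum_{\Delta\ge1}(\Delta+1)^{-3}<0.61$, the number of shapes is at most

$$a^{1/2}\sum_{\text{shapes}}\prod(\Delta+1)^{-3}\le3a^{1/2}\sum_{r\ge0}0.61^r\le8a^{1/2}.$$

Choose a length $\ell$, a labeled subset $S_0$ of the margin, shapes $Q_1,\dots,Q_h$ with $h\ge0$, and blocks $I_1<\dots<I_h$ in $\{1,\dots,\ell\}$. Require the blocks to be at distance at least $\beta/2$ from each other and from the margin. These data define the *cell*

$$\{S_0\cup(Q_1+i_1)\cup\dots\cup(Q_h+i_h):\ i_t\in I_t\}.$$

In every member, the gaps on both sides of each shape are at least $\beta/4>a$. The data can therefore be recovered from any member, so distinct cells are disjoint.

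All members of a cell have the same degree and the same number of inner positions. Keep only the cells contained in $\mathcal L_{d,D}$. Let $P_j$ project onto the span of their characters. Let $\Pi_j$ project onto the span of the sums $\sum_{S\in\text{cell}}\chi_S$. Thus $\Pi_j$ averages Fourier coefficients over each cell.

**The summary.** Let $Z$ record the length of $x$, the letters in its margin, and the integers

$$Y_{I,Q}=\sum_{i\in I}\chi_{Q+i}(x)$$

for all blocks $I$ and shapes $Q$ that fit in $x$. The logarithm of the number of values of $Z$ is

$$O\big(\log m+Lu+(m/a)\,a^{1/2}\log a\big)=o(\log k),$$

because $a^{1/4}\ge m/\log k$.

On strings of the right length, a cell sum equals $\chi_{S_0}\prod_tY_{I_t,Q_t}$. So it is a function of $Z$. Since $\mathbb E[G(x)\mid Z]=\mathbb E[F(y)\mid Z]$, both $\|\Pi_jF\|^2$ and $\|\Pi_jG\|^2$ are at most $\eta(F)$.

**Averaging changes little.** A cell is a grid $\{1,\dots,a\}^h$. The Laplacian of this grid has the same spectral gap as that of a path on $a$ vertices, which is at least $a^{-2}$. Each grid edge has the form $(S,S^{t,t'})$ with $t<t'\le D$ and both gaps at least $\beta/4$. Lemma B.1(i) gives

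$$\|(P_j-\Pi_j)G\|^2=O\big(a^2D^2(p\beta)^{-1/2}\big)=O(\log^{-7}m).$$

Consequently,

$$\langle F,P_jG\rangle\le\|\Pi_jF\|\,\|\Pi_jG\|+O(\log^{-3}m)\le\eta(F)+O(\log^{-3}m).\tag{5}$$

**Most scales cover a given index.** Fix $S\in\mathcal L_{d,D}$. Call $j$ *bad* if either of the following holds.

1. Some position of $S$ has depth in $(ju,(j+1)u]$.
2. We have $\prod(\Delta+1)>a_j^{1/6}$, where the product runs over differences $\Delta<a_j^6$ between consecutive inner positions of $S$.

Suppose $j$ is not bad. Split the positions of $S$ outside the margin at every difference of at least $\beta$. Each piece is a translate of a shape. The starting points are at distance at least $\beta$ from each other and from the margin, so their blocks are at distance at least $\beta-2a\ge\beta/2$. Hence $S$ lies in a cell at scale $j$.

Condition 1 holds for at most $d$ scales. The number of scales satisfying condition 2 is at most

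$$\sum_\Delta\ \sum_{j:\ \Delta<a_j^6}\frac{6\log(\Delta+1)}{\log a_j}\le72d.$$

Indeed, there are at most $d$ differences, and each inner sum is geometric with ratio $1/2$ and first term at most $36$.

Finally, $\sum_S\mu_S|\langle\hat F(S),\hat G(S)\rangle|\le1$. Therefore

$$\langle F,P_{d,D}G\rangle\le\frac1L\sum_{j=1}^L\langle F,P_jG\rangle+\frac{73d}L,$$

and (5) completes the proof. ∎

### B.3 Signatures Have No Short Summary

By averaging, a random signature has a deterministic realization with no greater loss. Fix one, with loss $\varepsilon$, and write $\operatorname{dist}$ for its $\ell_1$ or squared Euclidean distance on strings of length at most $2m$.

In both cases, Schoenberg's theorem (see [7]) gives, for every $\lambda>0$, unit vectors $\Phi(x)$ with

$$\langle\Phi(x),\Phi(y)\rangle=e^{-\lambda\operatorname{dist}(x,y)}.$$

Call $x$ *crowded* if $\nu\{y:\operatorname{dist}(x,y)\le r_2\}>k^{-3/4}$. Let $\Phi^\circ$ equal zero on crowded strings and $\Phi$ elsewhere.

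**Lemma B.3.** *With probability at least $1-\varepsilon-2/k$, two siblings are both uncrowded and within distance $r_1$. Moreover,*

$$\eta(\Phi^\circ)\le e^{-\lambda r_2}+k^{-1/4},\qquad\eta(\Phi)\le e^{-\lambda r_2}+k^{-1/4}+\varepsilon+2/k.$$

*Proof.* Given that a read is crowded, its cluster is isolated with probability at most $(1-k^{-3/4})^{k-1}\le1/k$. This proves the first claim.

Let $y,y'$ be conditionally independent copies given $Z$. Then $\mathbb E\|\mathbb E[F(y)\mid Z]\|^2=\mathbb E\langle F(y),F(y')\rangle$. Given $Z=z$ and an uncrowded $y$, the event $\operatorname{dist}(y,y')\le r_2$ has probability at most $k^{-3/4}/\Pr[Z=z]$. Summing over $z$, the probability that $y$ is uncrowded and within $r_2$ of $y'$ is at most $k^{-1/4}$. Both bounds follow. ∎

**Proof of Theorem 4.3(b).** We may assume that $p\Lambda$ exceeds a large constant. Then $p\ge\log^{-2}m$ and $\log k\ge\sqrt m$. Take $d=D=\lceil\sqrt{\Lambda/p}\rceil\le\log m$, and choose $\lambda$ so that $e^{-\lambda r_2}=(p\Lambda)^{-1/2}$.

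Apply Proposition B.2(ii) to degrees at most $d$, and (3) to higher degrees. All inner products between values of $\Phi^\circ$ are nonnegative, so Lemma B.3 gives

$$(1-\varepsilon-2/k)e^{-\lambda r_1}\le\langle\Phi^\circ,A\Phi^\circ\rangle\le\eta(\Phi^\circ)+O(d/\Lambda)+(1-2p/3)^d=O((p\Lambda)^{-1/2}).$$

Since $e^{-\lambda r_1}\ge(p\Lambda)^{-(1-\zeta)/2}$, the theorem follows. ∎

## C The Sharp Lower Bound for $\ell_1$

We now use that an $\ell_1$ distance is a sum of cuts. For $h:\{\pm1\}^N\to\{\pm1\}$, let $\hat h(i)$ denote its linear Fourier coefficients. Let $\mathrm{NS}_\xi(h)=\Pr[h(x)\ne h(y)]$, where $x$ is uniform and $y$ flips each bit of $x$ independently with probability $\xi$.

**Lemma C.1.** *For $0<\xi\le1/2$ and $\tau>0$,*

$$\sum_{i:\,|\hat h(i)|\le\tau}\hat h(i)^2=O\big(\mathrm{NS}_\xi(h)/\sqrt\xi+\xi+\tau/\xi\big).$$

*Proof.* Let $v$ be the vector of these coefficients, with zeros elsewhere. We may assume $0<\|v\|\le1$. Put $X=\langle v,x\rangle/\|v\|$, so that $\mathbb E[hX]=\|v\|$ and $\mathbb E|X|^3=O(1)$.

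Given $x$, the variable $Y=\langle v,x-y\rangle$ is a sum of independent terms bounded by $2\tau$. It has mean $2\xi\|v\|X$ and variance $4\xi(1-\xi)\|v\|^2$. The Berry–Esseen theorem and Taylor expansion of the normal distribution function give

$$\mathbb E[\operatorname{sgn}Y\mid x]=\sqrt{\frac{2\xi}{\pi(1-\xi)}}\,X+O\Big(\xi^{3/2}|X|^3+\frac{\tau}{\|v\|\sqrt\xi}\Big).$$

Exchanging $x$ and $y$ negates $Y$. Hence

$$\mathbb E[h(x)\operatorname{sgn}Y]=\tfrac12\mathbb E[(h(x)-h(y))\operatorname{sgn}Y]\le\mathrm{NS}_\xi(h).$$

It follows that $\sqrt\xi\|v\|=O\big(\mathrm{NS}_\xi(h)+\xi^{3/2}+\tau/(\|v\|\sqrt\xi)\big)$. Multiply by $\|v\|/\sqrt\xi$. ∎

Write $\mathcal E(F)=\langle F,(I-A)F\rangle$. From $0\preceq A\preceq I$ and (3),

$$\|F-AF\|^2\le\mathcal E(F),\qquad\sum_S\min\{1,p|S|\}\,\mu_S\|\hat F(S)\|^2=O(\mathcal E(F)).\tag{6}$$

**Proposition C.2.** *Let $f$ be a $\pm1$-valued function of reads. Let $d\ge0$ and $1\le D\le\min\{\frac1{100}\log\log k,\frac1{8p}\}$. Then, uniformly in $f$,*

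$$1-\|P_{d,D}f\|^2=O\Big(\frac{\mathcal E(f)}{\sqrt{p(d+1)}}+\frac{\mathcal E(f)}{pD}+pD\Big)+o(1).$$

*Proof.* By (6), the weight of $f$ above degree $D$ is $O(\mathcal E(f)/(pD))$. Let $g$ be the part of $Af$ of degree at most $D$, and let $e=f-g$. Again by (6), $\|e\|^2=O(\mathcal E(f)/(pD))$. It remains to bound the weight of $f$ on indices with degree at most $D$ and more than $d$ inner positions.

**Random restrictions.** Let $t$ range over the powers of $1/2$ in $(\frac1{4D},\frac1{d+1}]$. Draw a read from $\nu$, declare each bit at an inner position free with probability $t$, and fix the other bits. Let $h$ be the resulting restriction of $f$.

Let $n(S)$ count the bits of $S$ at inner positions, and put $\phi_t(n)=nt(1-t)^{n-1}$, with $\phi_t(0)=0$. This is the probability that exactly one of $n$ bits is free. By Parseval's identity,

$$\mathbb E\sum_i\hat h(i)^2=\sum_S\phi_t(n(S))\,\mu_S\hat f(S)^2.\tag{7}$$

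We have $\sum_t\phi_t(n)=O(1)$ for all $n$. If $d<n\le2D$, some $t$ lies in $(\frac1{2n},\frac1n]$, and then $\phi_t(n)\ge1/6$. So it suffices to bound the sum of (7) over $t$. Put $\tau=p/\log\log k$.

**Small coefficients.** Apply Lemma C.1 with $\xi=p/t\le1/2$. Overall, each inner bit is flipped independently with probability $p$. By (6),

$$\mathbb E\,\mathrm{NS}_\xi(h)=\tfrac12\sum_S\big(1-(1-2p)^{n(S)}\big)\mu_S\hat f(S)^2=O(\mathcal E(f)).$$

Summing geometric series in $t$, the coefficients of size at most $\tau$ contribute

$$O\big(\mathcal E(f)/\sqrt{p(d+1)}+pD+\tau/p\big).$$

**Large coefficients.** Write $\hat h(i)=g_i+e_i$, using the linear coefficients of the restrictions of $g$ and $e$. If $|\hat h(i)|>\tau$, then

$$\hat h(i)^2\le4e_i^2+16g_i^4/\tau^2,$$

because one of $|e_i|$ and $|g_i|$ is at least $|\hat h(i)|/2$. Identity (7), applied to $e$, shows that the terms $e_i^2$ contribute $O(\|e\|^2)$ in total.

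Fix the length $\ell$ and the free set. Then $g_i$ is a polynomial of degree at most $2D$ in the fixed bits. Bonami's lemma [17, Chapter 9] gives $\mathbb Eg_i^4\le9^{2D}(\mathbb Eg_i^2)^2$. Here $\mathbb Eg_i^2$ is at most the influence, in the sense of Lemma B.1(ii), of the inner position containing bit $i$. Also $\sum_i\mathbb Eg_i^2\le1$, by Parseval's identity and $|Af|\le1$.

Average over $\ell$ using Lemma B.1(ii), and sum over the $O(D)$ values of $t$. The terms $g_i^4/\tau^2$ contribute

$$O\big(81^DD^2\tau^{-2}(pu)^{-1/2}\big)\le(\log k)^{0.044+0.25-0.375+o(1)}=o(1).\qquad∎$$

**Proof of Theorem 4.1(b).** We may assume that the signature is deterministic and that $\varepsilon\le0.01$. Set $\lambda=5/r_2$.

On a finite set, an $\ell_1$ distance has the form $\sum_Bc_B|1_B(x)-1_B(y)|$ with $c_B\ge0$ [7]. Let $N_B$ be independent Poisson variables with means $\lambda c_B/2$, and put

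$$f(x)=\prod_B(-1)^{N_B1_B(x)}.$$

Then $\mathbb E_f[f(x)f(y)]=e^{-\lambda\operatorname{dist}(x,y)}$. So we may take $\Phi(x)$ to be the random variable $f(x)$, viewed as a unit vector in $L^2$. Put $\mathcal E=\mathcal E(\Phi)=\mathbb E_f\mathcal E(f)$. For siblings $x,y$,

$$\mathcal E=\mathbb E\big[1-e^{-\lambda\operatorname{dist}(x,y)}\big]\le5r+\varepsilon.$$

It remains to prove $\mathcal E=\Omega(\rho)$. Lemma B.3 gives $\sqrt{\eta(\Phi)}\le0.2$, and (6) gives

$$\|P_{d,D}\Phi\|^2\le\langle\Phi,P_{d,D}A\Phi\rangle+\sqrt{\mathcal E}.$$

Average Proposition C.2 over $f$ and combine it with Proposition B.2. For an absolute constant $C\ge1$, whenever both propositions apply,

$$1\le0.2+\sqrt{\mathcal E}+C\Big(\frac d\Lambda+pD+\frac{\mathcal E}{\sqrt{p(d+1)}}+\frac{\mathcal E}{pD}\Big)+o(1).$$

Let $c=1/(10C)$, and suppose first that $p\le c$. Take $D=\lfloor\min\{\frac1{100}\log\log k,\ c/p\}\rfloor$. Take $d=\lfloor c\Lambda\rfloor$ if $p\ge\log^{-2}m$, and $d=0$ otherwise. We obtain

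$$\mathcal E=\Omega\big(\min\{1,\ \sqrt{p(d+1)},\ p\log\log k\}\big).$$

This is $\Omega(\rho)$ in both cases, since $p<\log^{-2}m$ implies $\sqrt p=\Omega(p\log\log k)$.

If $p>c$, take $d=D=0$. Proposition B.2(i) and (6) give $1\le0.2+\sqrt{\mathcal E}+O(\mathcal E/p)$, so $\mathcal E=\Omega(1)$. ∎

## D From Separation to Distortion

**Lemma D.1.** *Except with probability $e^{-\Omega(pm)}$, the reads of a given cluster are at edit distance $\Theta(pm)$ from each other and $\Theta(m)$ from every foreign read.*

*Proof.* The upper bounds follow from a Chernoff bound and from the fact that reads have length at most $2m$. For the lower bounds, counting edit scripts shows that a ball of radius $1\le r\le m$ around a read contains at most $(Cm/r)^r$ strings.

Except with probability $e^{-\Omega(m)}$, a read $x$ has length at least $(1-\gamma/4)m$. Each string within distance $cm$ of $x$ then has $\nu$-probability at most $4^{-(1-\gamma/4-c)m}$. For small $c$, a union bound shows that some foreign read lies in this ball with probability $e^{-\Omega(m)}$.

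For a sibling $y$, condition on $x$, on the center, on the deletions and inserted letters of $y$, and on the number $t$ of letters actually changed by its substitutions. Let $m'$ count the center positions with no insertion or deletion in $y$. Except with probability $e^{-\Omega(pm)}$, we have $m'\ge0.3m$ and $0.2pm\le t\le0.3pm$. The read $y$ is then uniform over

$$\binom{m'}t3^t\ge(3/p)^{pm/5}$$

distinct strings. For small $c$, at most $(3/p)^{pm/10}$ of them lie within distance $cpm$ of $x$. ∎

**Proof of Corollary 4.2.** By Lemma D.1, distortion $\Gamma$ with loss $1/\log k$ yields ratio $O(p\Gamma)$ with loss at most $2/\log k=o(\rho)$. Theorem 4.1(b) gives $\Gamma=\Omega(\rho/p)$.

Conversely, let $\sigma$ be the signature of Theorem 4.1(a), and let $\mathbf e_x$ be the basis vector indexed by the string $x$. For a large constant $C$, map $x$ to

$$\Big(\frac{Cm}{\log k}\,\sigma(x),\ \ Cpm\,\mathbf e_x\Big).$$

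Consider an isolated cluster that satisfies Lemma D.1. Its sibling distances lie between $2Cpm$ and $O(\rho m)$. Its distances to foreign reads are $\Theta(m)$, and at least $2m$ when $C$ is large. The distortion is therefore $O(\rho/p)$, with loss $O(\log^{-2}k)\le1/\log k$. ∎
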